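# A priori error analysis for state constrained boundary control problems: A short proof without Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K20, 49M25, 65N30.

*Key words and phrases.* Optimal control, state constraints, boundary control, virtual control, finite elements, quasi-interpolation.

**Abstract.** We consider a linear-quadratic Neumann boundary control problem on a convex polygon or polyhedron, with box constraints on the control and pointwise state constraints in an interior subdomain. Krumbiegel, Meyer, and Rösch proved that its virtual control regularization, discretized by linear finite elements on quasi-uniform meshes, converges with order $h|\log h|^{1/2}$ if a Slater point exists and the regularization is suitably coupled to $h$. We give a short proof of this theorem by comparing optimal values. It needs no Lagrange multiplier, no adjoint state, and no regularity result for the continuous or the discrete optimal control. Averaging a control lowers its cost by a local variance, and this gain absorbs the approximation errors. The argument also allows a weaker coupling and weaker assumptions on the data.

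## 1. Introduction

This paper is concerned with the optimal control problem

$$
\left.\begin{aligned}
\min\ J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2&+\tfrac\nu2\|u\|_{L^2(\Gamma)}^2\\
-\Delta y+y=0\ \text{ in }\Omega,&\qquad \partial_ny=u\ \text{ on }\Gamma,\\
u_a\le u\le u_b\ \text{ a.e. on }\Gamma,&\qquad y\ge y_c\ \text{ a.e. in }\Omega',
\end{aligned}\right\}\tag{P}
$$

where $\Omega'$ has positive distance from the boundary $\Gamma$. The virtual control approach of Krumbiegel and Rösch [12] introduces a distributed control $v$. It adds $\frac{\psi(\varepsilon)}2\|v\|_{L^2(\Omega)}^2$ to the objective and the source $\phi(\varepsilon)v$ to the state equation, and it relaxes the state constraint to $y\ge y_c-\xi(\varepsilon)v$. Discretizing all variables by continuous linear elements gives the problem $(\mathrm P_h^\varepsilon)$ of Section 3.3.

Let $(\bar y,\bar u)$ and $(\bar y_h^\varepsilon,\bar u_h^\varepsilon,\bar v_h^\varepsilon)$ be the solutions of (P) and $(\mathrm P_h^\varepsilon)$. For convex polygonal or polyhedral domains, quasi-uniform meshes, and under a Slater condition, Krumbiegel, Meyer, and Rösch [10, Theorem 4.11] proved that

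$$
\|\bar u-\bar u_h^\varepsilon\|_{L^2(\Gamma)}+\|\bar y-\bar y_h^\varepsilon\|_{L^2(\Omega)}\le c\,h|\log h|^{1/2}\tag{1.1}
$$

for small $h$, provided that

$$
\frac{\phi(\varepsilon)+\xi(\varepsilon)}{\sqrt{\psi(\varepsilon)}}\le\big(h|\log h|^{1/2}\big)^{1+d}.\tag{1.2}
$$

See also the journal article [11]; our comparisons and statement numbers refer to the preprints [9, 10]. Error estimates for distributed control with state constraints are found in [4, 5, 6, 15]. Dirichlet control with interior state constraints is treated in [13], and Neumann control on convex polyhedra without state constraints in [16]. We know of no proof of (1.1) by a route different from that of [9, 10].

Most of that proof serves to bound $\bar u$ and $\bar u_h^\varepsilon$ in $H^1(\Gamma)$. This involves optimality systems with measures, a uniform bound for the discrete multipliers, a finite element estimate for equations with measure data, and the $H^1(\Gamma)$-stability of the projection onto the discrete admissible set. A Lipschitz bound for the discrete states is then needed to control the constraint violation.

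The proof below avoids all these steps. We attach to Carstensen's quasi-interpolation operator $\Pi_h$ a seminorm $|w|_h$, which measures the local variance of $w\in L^2(\Gamma)$. Replacing $w$ by $\Pi_hw$ lowers the control cost by at least $\frac\nu2|w|_h^2$. On the other hand, discretization changes the state by at most $c(h^2|\log h|+h|w|_h)$ if $w$ satisfies the box constraints. By Young's inequality the gain absorbs the term $h|w|_h$, so no smoothness of $w$ has to be known. Under Assumptions 1.1, 1.2, and 3.1 below, and for small $h$, we obtain in this way

$$
\|\bar u-\bar u_h^\varepsilon\|_{L^2(\Gamma)}+\|\bar y-\bar y_h^\varepsilon\|_{L^2(\Omega)}\le c\Big(h|\log h|^{1/2}+h^{-d/2}\,\frac{\phi(\varepsilon)+\xi(\varepsilon)}{\sqrt{\psi(\varepsilon)}}\Big).\tag{1.3}
$$

This implies (1.1) under a coupling weaker than (1.2).

Several ingredients are known. Feasibility is restored by convex combinations with the Slater point, as in [4, 10, 15]. The operator $\Pi_h$ is from [3], and the cancellation behind its negative norm estimate is used in [6, 9]. Comparing optimal values under quadratic growth is standard in perturbation theory [1]. Testing a minimizer against a perturbed copy of itself is a classical way to obtain regularity, see e.g. [17]. Our contribution is to keep the gain $|\bar u|_h^2$ in the comparison and let it replace the regularity theory of the control problem.

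We quote only general facts about the linear state equation: elliptic regularity, textbook finite element estimates, and the interior maximum norm estimate of Schatz and Wahlbin [18]. The analysis in [10] relies on them as well. No result of [9, 10] is used.

Section 2 contains a lower bound for the objective of (P). Section 3 introduces the discretization and estimates its consistency error. The proof of (1.3) and (1.1) is completed in Section 4. Section 5, which is not needed for these estimates, gives two further consequences of the argument.

### 1.1. Assumptions and notations

The norms and inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ carry the subscripts $\Omega$ and $\Gamma$. We write $\nabla_\Gamma$ for the tangential gradient and set

$$
\|y\|_Y:=\|y\|_\Omega+\|y\|_{L^\infty(\Omega')},\qquad U:=\{u\in L^2(\Gamma):u_a\le u\le u_b\text{ a.e. on }\Gamma\}.
$$

**Assumption 1.1.** *The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, and $\Omega'\subset\subset\Omega$ is open. The data satisfy $y_d\in L^2(\Omega)$, $y_c\in L^\infty(\Omega')$, $\nu>0$, and $-\infty<u_a\le u_b<\infty$. The parameters $\psi=\psi(\varepsilon)$, $\phi=\phi(\varepsilon)$, $\xi=\xi(\varepsilon)$ satisfy $\psi>0$ and $\phi,\xi\ge0$.*

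**Assumption 1.2.** *There are $\hat u\in U$ and $\gamma>0$ such that the state associated with $\hat u$ is at least $y_c+\gamma$ a.e. in $\Omega'$.*

Both assumptions are in force throughout. They are weaker than those of [10], where $y_c$ is Lipschitz, $\hat u\in H^1(\Gamma)$, and $\phi,\xi>0$. The constants $c$ and $h_0$ never depend on $h$, $\psi$, $\phi$, or $\xi$. We take $h_0\le1/3$, so that $|\log h|\ge1$ and $h|\log h|\le1$ for $h\le h_0$. The boundedness of $U$ in $L^2(\Gamma)$ is used without further mention.

## 2. The state constrained problem

### 2.1. The state equation

Let $a(y,z):=\int_\Omega(\nabla y\cdot\nabla z+yz)\,dx$. For $w\in L^2(\Gamma)$ and $f\in L^2(\Omega)$, define $Sw,Gf\in H^1(\Omega)$ by

$$
a(Sw,z)=(w,z)_\Gamma,\qquad a(Gf,z)=(f,z)_\Omega\qquad\forall z\in H^1(\Omega).
$$

The symmetry of $a$ gives $(Sw,f)_\Omega=(w,Gf)_\Gamma$. Since $\Omega$ is convex,

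$$
\|Gf\|_{H^2(\Omega)}\le c\|f\|_\Omega,\qquad \|Sw\|_{H^2(\Omega)}\le c\|w\|_{H^1(\Gamma)},\tag{2.1}
$$

the latter for $w\in H^1(\Gamma)$. See [8] for $d=2$, and [14] or [16, Theorem 3] for $d=3$. Interior regularity [7, Section 6.3.1] and Sobolev embedding give, for each open $D\subset\subset\Omega$ and all $w\in L^2(\Gamma)$,

$$
\|Sw\|_{W^{2,\infty}(D)}\le c\|Sw\|_\Omega\le c\|w\|_\Gamma,\tag{2.2}
$$

with $c$ depending on $D$.

### 2.2. A lower bound for the objective

The feasible set of (P) is nonempty, closed, and convex, and $u\mapsto J(Su,u)$ is continuous and strongly convex. Hence (P) has a unique solution $(\bar y,\bar u)$. We measure the violation of the state constraint by

$$
r(u):=\|(y_c-Su)_+\|_{L^\infty(\Omega')}.
$$

**Lemma 2.1.** *For all $u\in U$ and $y\in L^2(\Omega)$,*

$$
\tfrac12\|y-\bar y\|_\Omega^2+\tfrac\nu2\|u-\bar u\|_\Gamma^2\le J(y,u)-J(\bar y,\bar u)+c\big(\|y-Su\|_\Omega+r(u)\big).
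$$

*Proof.* Let $L(z,w):=(\bar y-y_d,z)_\Omega+\nu(\bar u,w)_\Gamma$ be the derivative of $J$ at $(\bar y,\bar u)$. Since $J$ is quadratic, the claim is equivalent to

$$
L(y-\bar y,u-\bar u)\ge-c\big(\|y-Su\|_\Omega+r(u)\big).
$$

Set $\delta:=r(u)/(r(u)+\gamma)$ and $u^\delta:=(1-\delta)u+\delta\hat u\in U$. In $\Omega'$ we have $Su^\delta\ge y_c-(1-\delta)r(u)+\delta\gamma=y_c$, so $u^\delta$ is feasible for (P). Now split

$$
L(y-\bar y,u-\bar u)=L(Su^\delta-\bar y,u^\delta-\bar u)+L(y-Su,0)+\delta L\big(S(u-\hat u),u-\hat u\big).
$$

The first term is nonnegative because $\bar u$ is optimal. The other two are bounded in modulus by $c\|y-Su\|_\Omega$ and $c\delta\le c\,r(u)/\gamma$. ∎

## 3. Regularization and discretization

### 3.1. Finite elements for the state equation

We use the meshes of [10].

**Assumption 3.1.** *$\{\mathcal T_h\}$ is a shape regular and quasi-uniform family of conforming simplicial triangulations of $\Omega$, with mesh size $h$.*

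Let $V_h$ be the space of continuous piecewise linear functions, $U_h$ its trace space on $\Gamma$, and $I_h$ the nodal interpolation operator. Let $S_hw,G_hf\in V_h$ be the Galerkin approximations of $Sw$ and $Gf$. Testing with the discrete solutions gives $\|S_hw\|_\Omega\le c\|w\|_\Gamma$ and $\|G_hf\|_\Omega\le\|f\|_\Omega$.

By (2.1), Céa's lemma, and the Aubin–Nitsche argument [2],

$$
\|(S-S_h)w\|_\Omega\le ch\|w\|_\Gamma,\qquad \|(S-S_h)w\|_\Omega\le ch^2\|w\|_{H^1(\Gamma)}\tag{3.1}
$$

for $w\in L^2(\Gamma)$ and $w\in H^1(\Gamma)$, respectively. We also need the standard estimates

$$
\|z-I_hz\|_\Gamma+h\|\nabla_\Gamma I_hz\|_\Gamma\le ch\|z\|_{H^2(\Omega)},\qquad \|z_h\|_{L^\infty(\Omega)}\le ch^{-d/2}\|z_h\|_\Omega\tag{3.2}
$$

for $z\in H^2(\Omega)$ and $z_h\in V_h$. The second is the usual inverse estimate. For the first, the scaled trace inequality on each simplex gives $\|z-I_hz\|_\Gamma+h\|\nabla(z-I_hz)\|_\Gamma\le ch^{3/2}\|z\|_{H^2(\Omega)}$, and the trace theorem gives $\|\nabla z\|_\Gamma\le c\|z\|_{H^2(\Omega)}$.

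Fix an open set $D$ with $\Omega'\subset\subset D\subset\subset\Omega$. Schatz and Wahlbin [18, Theorem 5.1] proved that, for $h\le h_0$, a function $y\in H^1(\Omega)\cap C(\overline D)$ and its Galerkin approximation $y_h\in V_h$ satisfy

$$
\|y-y_h\|_{L^\infty(\Omega')}\le c\Big(|\log h|\inf_{z_h\in V_h}\|y-z_h\|_{L^\infty(D)}+\|y-y_h\|_\Omega\Big).
$$

For $y=Sw$, nodal interpolation and (2.2) on a slightly larger subdomain bound the infimum by $ch^2\|w\|_\Gamma$. Hence

$$
\|(S-S_h)w\|_Y\le c\big(h^2|\log h|\,\|w\|_\Gamma+\|(S-S_h)w\|_\Omega\big)\qquad\forall w\in L^2(\Gamma).\tag{3.3}
$$

### 3.2. Averaging of the boundary control

Let $x_i$ be the boundary nodes and $\lambda_i\in U_h$ the associated hat functions, so that $\lambda_i\ge0$ and $\sum_i\lambda_i=1$ on $\Gamma$. For $w\in L^2(\Gamma)$ define

$$
w_i:=\frac{\int_\Gamma\lambda_iw\,ds}{\int_\Gamma\lambda_i\,ds},\qquad \Pi_hw:=\sum_iw_i\lambda_i,\qquad |w|_h^2:=\sum_i\int_\Gamma\lambda_i(w-w_i)^2\,ds.
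$$

Then $\Pi_h$ maps $U$ into $U\cap U_h$. Since $w_i$ depends linearly on $w$, $|\cdot|_h$ is a seminorm.

**Lemma 3.2.** *For all $w\in L^2(\Gamma)$ and $z\in H^2(\Omega)$,*

$$
\|\Pi_hw\|_\Gamma^2+|w|_h^2\le\|w\|_\Gamma^2,\tag{3.4}
$$

$$
\|w-\Pi_hw\|_\Gamma+h\|\nabla_\Gamma\Pi_hw\|_\Gamma\le c|w|_h,\tag{3.5}
$$

$$
|(w-\Pi_hw,z)_\Gamma|\le ch|w|_h\|z\|_{H^2(\Omega)}.\tag{3.6}
$$

*Proof.* Expanding the squares gives $|w|_h^2=\|w\|_\Gamma^2-\int_\Gamma\sum_i\lambda_iw_i^2\,ds$. By convexity, $(\Pi_hw)^2\le\sum_i\lambda_iw_i^2$. This proves (3.4).

For (3.5), integrate the pointwise identity

$$
\sum_i\lambda_i(w-w_i)^2=(w-\Pi_hw)^2+\frac12\sum_{i,j}\lambda_i\lambda_j(w_i-w_j)^2.
$$

On a boundary element $F$ we have $h|\nabla_\Gamma\Pi_hw|\le c\max|w_i-w_j|$, where the maximum is over the vertices of $F$. Moreover, $\int_F\lambda_i\lambda_j\,ds=|F|/(d(d+1))$ for distinct vertices. So the integral of the last sum controls $h^2\|\nabla_\Gamma\Pi_hw\|_\Gamma^2$.

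Finally, $\int_\Gamma\lambda_i(w-w_i)\,ds=0$ implies

$$
(w-\Pi_hw,z)_\Gamma=\sum_i\int_\Gamma\lambda_i(w-w_i)\big(z-z(x_i)\big)\,ds.
$$

On every boundary element containing $x_i$ we have $|z-z(x_i)|\le|z-I_hz|+h|\nabla_\Gamma I_hz|$. The Cauchy–Schwarz inequality and (3.2) give (3.6). ∎

The next estimate is the only information on the discretization error that we shall need.

**Lemma 3.3.** *For $h\le h_0$ and all $w\in L^2(\Gamma)$,*

$$
\|Sw-S_hw\|_Y+\|Sw-S_h\Pi_hw\|_Y\le c\big(h^2|\log h|\,\|w\|_\Gamma+h|w|_h\big).
$$

*Proof.* Write $Sw-S_hw=A+B$ and $Sw-S_h\Pi_hw=A+C$, where

$$
A:=(S-S_h)\Pi_hw,\qquad B:=(S-S_h)(w-\Pi_hw),\qquad C:=S(w-\Pi_hw).
$$

By (3.1), (3.4), and (3.5),

$$
\|A\|_\Omega\le ch^2\|\Pi_hw\|_{H^1(\Gamma)}\le c\big(h^2\|w\|_\Gamma+h|w|_h\big),\qquad \|B\|_\Omega\le ch|w|_h.
$$

Together with (3.3) and $\|\Pi_hw\|_\Gamma\le\|w\|_\Gamma$, this gives the asserted bound for $\|A\|_Y$ and $\|B\|_Y$. By (3.6) and (2.1),

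$$
\|C\|_\Omega^2=(w-\Pi_hw,GC)_\Gamma\le ch|w|_h\|C\|_\Omega.
$$

Hence (2.2) yields $\|C\|_Y\le c\|C\|_\Omega\le ch|w|_h$. ∎

### 3.3. The discrete regularized problem

The problem studied in [10, Section 3.3] reads

$$
\left.\begin{aligned}
\min\ &J_\varepsilon(y_h,u_h,v_h):=J(y_h,u_h)+\tfrac\psi2\|v_h\|_\Omega^2\\
\text{s.t. }\ &u_h\in U\cap U_h,\quad v_h\in V_h,\quad y_h=S_hu_h+\phi\,G_hv_h,\\
&y_h\ge y_c-\xi v_h\ \text{ a.e. in }\Omega'.
\end{aligned}\right\}\tag{$\mathrm P_h^\varepsilon$}
$$

The sign in front of $\xi v_h$ plays no role in our arguments. As a function of $(u_h,v_h)$, the objective is strongly convex and the feasible set is closed and convex. Thus there is a unique solution as soon as a feasible point exists.

## 4. Convergence analysis

### 4.1. An upper bound for the discrete optimal value

**Lemma 4.1.** *For $h\le h_0$, problem $(\mathrm P_h^\varepsilon)$ has a unique solution. If $w_h\in U\cap U_h$ and $k\ge0$ satisfy $S_hw_h\ge y_c-k$ a.e. in $\Omega'$, then*

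$$
J_\varepsilon(\bar y_h^\varepsilon,\bar u_h^\varepsilon,\bar v_h^\varepsilon)\le J(S_hw_h,w_h)+ck.\tag{4.1}
$$

*In particular, with $\eta:=h^2|\log h|+h|\bar u|_h$,*

$$
J_\varepsilon(\bar y_h^\varepsilon,\bar u_h^\varepsilon,\bar v_h^\varepsilon)\le J(\bar y,\bar u)-\tfrac\nu2|\bar u|_h^2+c\eta.\tag{4.2}
$$

*Proof.* Let $\hat u_h:=\Pi_h\hat u$. Lemma 3.3 and (3.4) give $\|S\hat u-S_h\hat u_h\|_Y\le ch$. For small $h_0$ we thus have $S_h\hat u_h\ge y_c+\gamma/2$ in $\Omega'$, and $(\hat u_h,0)$ is feasible.

Set $\sigma:=k/(k+\gamma/2)$ and $u^\sigma:=(1-\sigma)w_h+\sigma\hat u_h$. Then $S_hu^\sigma\ge y_c-(1-\sigma)k+\sigma\gamma/2=y_c$ in $\Omega'$, so $(u^\sigma,0)$ is feasible too. Since $J$ is convex and nonnegative, its cost is at most $J(S_hw_h,w_h)+\sigma J(S_h\hat u_h,\hat u_h)$. This proves (4.1).

Now take $w_h=\Pi_h\bar u$. Lemma 3.3 gives $\|\bar y-S_hw_h\|_Y\le c\eta$, so (4.1) applies with $k=c\eta$. Using $\eta\le c$ and (3.4), we obtain

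$$
\tfrac12\|S_hw_h-y_d\|_\Omega^2\le\tfrac12\|\bar y-y_d\|_\Omega^2+c\eta,\qquad \tfrac\nu2\|w_h\|_\Gamma^2\le\tfrac\nu2\|\bar u\|_\Gamma^2-\tfrac\nu2|\bar u|_h^2.
$$

Inserting these into (4.1) gives (4.2). ∎

### 4.2. A priori error estimates

**Theorem 4.2.** *Let Assumptions 1.1, 1.2, and 3.1 hold. There are $c,h_0>0$, independent of $h$ and $\varepsilon$, such that for all $h\le h_0$*

$$
\|\bar u-\bar u_h^\varepsilon\|_\Gamma+\|\bar y-\bar y_h^\varepsilon\|_\Omega+\sqrt\psi\,\|\bar v_h^\varepsilon\|_\Omega\le c\Big(h|\log h|^{1/2}+h^{-d/2}\,\frac{\phi+\xi}{\sqrt\psi}\Big).
$$

*Proof.* Write $(y_h,u_h,v_h)$ for the discrete solution, and define $E\ge0$ by

$$
E^2:=\|\bar y-y_h\|_\Omega^2+\nu\|\bar u-u_h\|_\Gamma^2+\psi\|v_h\|_\Omega^2+\nu|\bar u|_h^2.
$$

Apply Lemma 2.1 to $(y_h,u_h)$ and add (4.2). The objective values cancel, which leaves

$$
E^2\le c\big(\eta+\|y_h-Su_h\|_\Omega+r(u_h)\big).\tag{4.3}
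$$

Set

$$
\theta:=\|Su_h-S_hu_h\|_Y,\qquad \kappa:=\|(y_c-Su_h-\theta)_+\|_{L^\infty(\Omega')}.
$$

By (3.4), $|u_h|_h\le|\bar u|_h+\|u_h-\bar u\|_\Gamma\le cE$. Lemma 3.3 and the definition of $\eta$ therefore give

$$
\eta+\theta\le c\big(h^2|\log h|+hE\big).
$$

Moreover, $\|y_h-Su_h\|_\Omega\le\theta+\phi\|v_h\|_\Omega\le\theta+\phi\psi^{-1/2}E$ and $r(u_h)\le\theta+\kappa$. We insert these bounds into (4.3) and absorb the terms linear in $E$ by Young's inequality:

$$
E^2\le c\big(h^2|\log h|+\phi^2/\psi+\kappa\big).\tag{4.4}
$$

It remains to bound $\kappa$. With $g_h:=\phi G_hv_h+\xi v_h\in V_h$, the discrete state constraint reads $S_hu_h\ge y_c-g_h$. Consequently,

$$
(y_c-Su_h-\theta)_+\le|g_h|\ \text{ a.e. in }\Omega',\qquad \|g_h\|_\Omega\le(\phi+\xi)\|v_h\|_\Omega.\tag{4.5}
$$

Let $\beta:=h^{-d/2}(\phi+\xi)/\sqrt\psi$. The inverse estimate in (3.2) gives $\kappa\le c\beta E$, and clearly $\phi^2/\psi\le\beta^2$. A second use of Young's inequality in (4.4) yields $E^2\le c(h^2|\log h|+\beta^2)$. ∎

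**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $h\le h_0$ and*

$$
\frac{\phi+\xi}{\sqrt\psi}\le h^{1+d/2}|\log h|^{1/2}.\tag{4.6}
$$

*Then (1.1) holds, and $\|\bar v_h^\varepsilon\|_\Omega\le ch|\log h|^{1/2}/\sqrt\psi$. In particular, both estimates hold under the coupling (1.2).*

*Proof.* Insert (4.6) into Theorem 4.2. The right-hand side of (1.2) equals that of (4.6) multiplied by $(h|\log h|)^{d/2}\le1$, so (1.2) implies (4.6). ∎

Corollary 4.3 contains Theorem 4.11 and Corollary 4.10 of [10]. It also covers the discretization without regularization, [10, Theorem 5.4], which is the case $\psi=1$, $\phi=\xi=0$.

## 5. Further estimates for the regularization

We keep the assumptions of Theorem 4.2 and the notation of its proof.

### 5.1. An estimate without negative powers of the mesh size

The intermediate result [10, Theorem 4.8] also follows from (4.4). We replace the inverse estimate by the interpolation argument of [12, Lemma 3.2], which requires

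$$
|\Omega'\cap B_\rho(x)|\ge c_0\rho^d\qquad\forall x\in\overline{\Omega'},\ 0<\rho\le1,\tag{5.1}
$$

for some $c_0>0$. This condition holds for Lipschitz subdomains. It is not listed in [10], but it is implicit in the use of the same interpolation inequality on $\Omega'$ in [10, Lemma 4.6].

**Proposition 5.1.** *Suppose in addition that $y_c$ is Lipschitz continuous and that (5.1) holds. Then, for $h\le h_0$,*

$$
\nu\|\bar u-\bar u_h^\varepsilon\|_\Gamma^2+\|\bar y-\bar y_h^\varepsilon\|_\Omega^2+\psi\|\bar v_h^\varepsilon\|_\Omega^2\le c\Big(\big((\phi+\xi)\|\bar v_h^\varepsilon\|_\Omega\big)^{\frac2{2+d}}+\frac{\phi^2}\psi+h^2|\log h|\Big).
$$

*Proof.* Apply (2.2) on a convex subdomain containing $\overline{\Omega'}$. It shows that $g:=(y_c-Su_h-\theta)_+$ has maximum and Lipschitz constant on $\overline{\Omega'}$ at most some $M>0$ independent of $h$ and $\varepsilon$. Thus $g\ge\kappa/2$ within distance $\kappa/(2M)\le1$ of a maximum point. By (5.1) and (4.5),

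$$
\kappa^{2+d}\le c\|g\|_{L^2(\Omega')}^2\le c(\phi+\xi)^2\|v_h\|_\Omega^2.
$$

Insert this into (4.4). ∎

### 5.2. The size of the virtual control

**Proposition 5.2.** *For $h\le h_0$ we have $\|\bar v_h^\varepsilon\|_\Omega\le c\,h^{-d/2}(\phi+\xi)/\psi$.*

*Proof.* Apply (4.1) with $w_h=u_h$ and $k=\|g_h\|_{L^\infty(\Omega)}$. By convexity,

$$
J(S_hu_h,u_h)-J(y_h,u_h)\le(S_hu_h-y_d,\,S_hu_h-y_h)_\Omega\le c\phi\|v_h\|_\Omega.
$$

Hence (3.2) and (4.5) give

$$
\tfrac\psi2\|v_h\|_\Omega^2\le c\big(\phi\|v_h\|_\Omega+k\big)\le ch^{-d/2}(\phi+\xi)\|v_h\|_\Omega.\qquad∎
$$

**Remark 5.3.** For $d=2$, $\phi=\xi=1$, $\psi=\varepsilon^{-2}$, and $\varepsilon$ proportional to $h^3$, Proposition 5.2 gives $\|\bar v_h^\varepsilon\|_\Omega=O(h^5)$. These are the parameters of [10, Table 6.1], computed for a variant of (P) with inhomogeneous data. The orders reported there lie between $4.93$ and $5.01$. They agree with this bound, whereas the theory of [10] predicts order four up to logarithms.
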